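# Closing the nonanticipative duality gap in chance-constrained convex programs: grouping, iterating, and branching

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahmed, Luedtke, Song and Xie introduced a basic and a quantile-based nonanticipative dual for chance-constrained programs, and asked how these bounds can be used to reach optimality. We study three ways of doing so for convex problems with $n$ continuous variables and $N$ scenarios. In all lower bounds the risk level is fixed and $N$ is large. First, we extend the quantile-based dual to overlapping groups of scenarios and prove that groups of size $n+1$ leave no duality gap, while groups of size $n$ can leave one. Second, iterating the quantile-based dual closes the gap in $O(n^2\log N)$ rounds, and $\Omega(\log N)$ rounds can be necessary for $n\ge 15$. The basic dual can need group size $\Omega(N)$, or $\Omega(N)$ rounds, even for $n=1$. Third, for every fixed $n\ge2$, the smallest branch-and-bound tree that branches on scenario variables and prunes by the quantile-based dual has worst-case size $N^{\Theta(\log N)}$. For $n\ge15$ the lower bound persists when each node relaxation is strengthened by all mixing inequalities and a small constant times $\log N$ rounds of lift-and-project.

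**Mathematics Subject Classification** 90C15 · 90C11 · 90C57 · 52A35

## 1 Introduction

We study the chance-constrained stochastic program (CCSP)

$$v^*=\min\{c^\top x:\ x\in S,\ z\in Z,\ x\in X^i \text{ whenever } z_i=1\},\tag{1}$$

where scenario $i\in\mathcal N=\{1,\dots,N\}$ has probability $p_i>0$, the risk level is $\epsilon\in(0,1)$, and

$$Z=\Big\{z\in\{0,1\}^N:\ \sum_{i\in\mathcal N}p_iz_i\ge1-\epsilon\Big\}.$$

Unless stated otherwise, we assume that (i) $S\subseteq\mathbb R^n$ is compact and convex, (ii) each $X^i\subseteq S$ is closed and convex, and (iii) problem (1) is feasible. When the scenarios are equiprobable, $k=\lfloor\epsilon N\rfloor$ denotes the number that may be violated.

Ahmed, Luedtke, Song and Xie [2] adapted dual decomposition [7] to (1). Each scenario receives a copy of $x$, and the constraints that equate the copies are dualized. Their *basic* dual averages the costs of the copies. Their *quantile-based* dual requires every copy to cost at most $y$, and searches over $y$. The second bound was strong in their experiments, but its strength did little to speed up branch-and-cut. They left open how to use the bounds to solve (1) exactly, and how best to group scenarios.

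Later work has addressed parts of this question. Xie and Ahmed [19] proved that iterated quantile closures converge to the convex hull, though possibly only in the limit. Deng et al. [9] optimized the grouping used in the quantile bound. Nonanticipative duals without a gap were obtained by Cifuentes, Dey and Xu [8], with exponentially many multipliers for shared binary variables, and by Zhang and Jiang [20], with arbitrary functions as multipliers. Dey, Molinaro and Xu [10] bounded branch-and-price trees for random two-stage packing problems. We know of no earlier bounds, logarithmic in $N$ or independent of it, on the level at which such a hierarchy becomes exact for (1). Nor do we know of a superpolynomial lower bound for branch-and-bound on (1) in fixed dimension.

In this paper we determine the worst-case dependence on $N$ of three ways of closing the gap. The table summarizes the results for fixed $n$ and $\epsilon$ and large $N$.

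| Method | Measure | Quantile-based dual | Basic dual |
|---|---|---|---|
| Grouping | group size | exactly $n+1$ | $\Omega(N)$ |
| Iterating | rounds | $O(\log N)$; $\Theta(\log N)$ for $n\ge15$ | $\Omega(N)$ |
| Branching on $z$ | leaves | $N^{\Theta(\log N)}$ for $n\ge2$ | $N^{\Theta(\log N)}$ for $n\ge2$ |

Placing the objective inside the subproblems, as the quantile-based dual does, is therefore decisive for grouping and iterating. It does not change the order of the exponent for branching. For linear problems with two variables and equiprobable scenarios, a polynomial-size dual with three scenarios per subproblem is exact, yet every rule for branching on $z$ can need superpolynomially many nodes. Linear CCSPs in fixed dimension can be solved in polynomial time by enumerating bases [16]. Our results concern what duality and branch-and-bound can certify, and we do not claim a faster algorithm.

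Several ingredients are borrowed. The group duals use product constraints in the manner of Sherali and Adams [17] and of [8], and the iteration is the lift-and-project operator of [5]. Lifting an objective bound is known to strengthen such hierarchies [12]. The strong duality proof uses the lexicographic argument of Wegner [18] (see also [3]), and the upper bounds use a halving argument from online learning [15]. Our planar instance uses the three-fold squeezing recursion of the halving-line construction in [11]. Related recursive adversaries appear in self-directed learning [6].

Section 2 defines the three methods. Section 3 proves strong duality and its sharpness. Section 4 gives the upper bounds for iterating and branching, and Sections 5 and 6 give the lower bounds. Section 7 concludes.

## 2 Three ways to strengthen the duals

For $A\subseteq\mathcal N$ write

$$X^A=S\cap\bigcap_{i\in A}X^i,\qquad z_A=\prod_{i\in A}z_i,\qquad p(A)=\sum_{i\in A}p_i .$$

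Let $S_y=\{x\in S:c^\top x\le y\}$. For a compact convex $K\subseteq S$ and $G\subseteq\mathcal N$, define

$$T_G(K)=\{(x,z)\in K\times Z:\ x\in X^i\text{ for all } i\in G\text{ with }z_i=1\}.$$

### 2.1 The basic and quantile-based duals

Let $P^1(K)=\bigcap_{i\in\mathcal N}\operatorname{conv}T_{\{i\}}(K)$. A point $(x,z)$ lies in $P^1(K)$ exactly when $z\in\operatorname{conv}Z$ and

$$x\in z_i(X^i\cap K)+(1-z_i)K\qquad\text{for all } i,$$

where a term with coefficient zero is omitted. The two bounds of [2] are

$$v_1^{LD}=\min\{c^\top x:(x,z)\in P^1(S)\},\qquad v_2^{LD}=\min\{y:P^1(S_y)\ne\emptyset\}.$$

For polyhedral data these are the primal characterizations in [2, Theorems 6 and 7]. We take them as definitions.

### 2.2 Grouping

Fix $1\le r\le N$. Give each group $G$ of $r$ scenarios a copy $(x^G,z^G)\in T_G(S_y)$, and impose the nonanticipativity constraints

$$z^G_B\cdot(1,x^G,z^G)=z^{G'}_B\cdot(1,x^{G'},z^{G'})\qquad (G\neq G',\ B\subseteq G\cap G').$$

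Take multipliers $\lambda_{G,B}\in\mathbb R^{1+n+N}$ for $B\subsetneq G$, with $\sum_{G\supsetneq B}\lambda_{G,B}=0$ for each $B$. The Lagrangian is

$$\mathcal L_r(\lambda,y)=\sum_{|G|=r}\ \min_{(x,z)\in T_G(S_y)}\ \sum_{B\subsetneq G}z_B\,\lambda_{G,B}^\top(1,x,z),$$

with $\min\emptyset=+\infty$. The *quantile-based dual of order $r$* is

$$v_2^{(r)}=\inf\{y:\ \sup\nolimits_\lambda\mathcal L_r(\lambda,y)=0\}.$$

The Lagrangian decomposes by groups. Once the $r$ variables $z_i$, $i\in G$, are fixed, a group subproblem splits into a convex program over at most $r$ scenario sets and one knapsack problem.

Call finitely supported probability measures $\pi_G$ on $T_G(K)$, $|G|=r$, an *$r$-consistent family on $K$* if, for every $B$ with $|B|<r$,

$$\mathbb E_{\pi_G}[z_B\cdot(1,x,z)]\ \text{ is the same for all } G\supseteq B.\tag{2}$$

The vectors of expectations in (2) range over a compact convex set, and (2) asks that this set meet a linear subspace. The multipliers form the orthogonal complement of that subspace. By separation, $\sup_\lambda\mathcal L_r(\lambda,y)$ is $0$ if an $r$-consistent family on $S_y$ exists, and $+\infty$ otherwise.

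The *basic dual of order $r$*, denoted $v_1^{(r)}$, is the minimum of $\mathbb E_{\pi_G}[c^\top x]$ over $r$-consistent families on $S$. Both values are at most $v^*$, and for $r=1$ they are the bounds of Sect. 2.1.

For polyhedral data and equal probabilities, $\operatorname{conv}T_G(S_y)$ is the convex hull of at most $2^r$ explicitly given polytopes. For fixed $r$ and $y$, condition (2) is then a linear program of polynomial size.

### 2.3 Iterating

The dual can be applied again to its own relaxation, with copy $i$ keeping $z_i$ binary. In primal form this gives

$$P^{s+1}(K)=\bigcap_{i\in\mathcal N}\operatorname{conv}\{(x,z)\in P^s(K):z_i\in\{0,1\}\}.\tag{3}$$

The bounds after $s$ rounds are

$$v_1^{[s]}=\min\{c^\top x:(x,z)\in P^s(S)\},\qquad v_2^{[s]}=\min\{y:P^s(S_y)\ne\emptyset\}.$$

Our last lower bound allows a stronger first round. For a linear function $\varphi$ let

$$M_\varphi(K)=\Big\{(x,z)\in K\times Z:\ \varphi(x)\ge\min_{X^i\cap K}\varphi\ \text{ whenever } z_i=1\Big\}.$$

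The mixing inequalities of [13] and the quantile cuts of [19], computed from $K$, are valid for these sets. Put

$$\widehat P^1(K)=P^1(K)\cap\bigcap_\varphi\operatorname{conv}M_\varphi(K),$$

and define $\widehat P^s(K)$ by the recursion (3). Then $\widehat P^s(K)\subseteq P^s(K)$. Both sets grow with $K$ and shrink with $s$.

### 2.4 Branching

A *branching tree* is a binary tree whose nodes are pairs $(A,D)$ of accepted and dropped scenarios. The root is $(\emptyset,\emptyset)$. An internal node has an up child $(A\cup\{i\},D)$ and a down child $(A,D\cup\{i\})$ for some $i\notin A\cup D$. A point $(x,z)$ *agrees* with a node if $z_i=1$ on $A$ and $z_i=0$ on $D$.

Let $Q$ be one of the relaxations $P^s$ or $\widehat P^s$. A tree *closes the gap with $Q$* if, for every leaf $(A,D)$ and every $y<v^*$, no point of $Q(X^A\cap S_y)$ agrees with the leaf. Any exact branch-and-bound method that branches on $z$ and prunes by this bound, or by a weaker one, produces such a tree. This holds for all branching and node selection rules, even if an optimal solution is supplied in advance.

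## 3 Strong duality

### 3.1 Groups of $n+1$ scenarios suffice

Order $\mathbb R^n$ lexicographically by $(c^\top x,x_1,\dots,x_n)$, and denote this order by $\prec$. When $X^A\ne\emptyset$, let $x(A)$ be its least point. We use Helly's theorem: if finitely many convex sets in $\mathbb R^n$ have no common point, then some $n+1$ or fewer of them have none.

**Lemma 1** *If $X^A\neq\emptyset$, then $x(A)=x(B)$ for some $B\subseteq A$ with $|B|\le n$.*

*Proof* The convex sets $X^i$, $i\in A$, and $\{x\in S:x\prec x(A)\}$ have no common point. A subfamily given by Helly's theorem must include the last set, since the others contain $x(A)$. Let $B$ index its remaining members. ∎

**Theorem 1** *If $n+1\le r\le N$, then $v_2^{(r)}=v^*$.*

*Proof* Let $(\pi_G)$ be an $r$-consistent family on $S_y$. We show that $v^*\le y$.

Call $B$ *active* if $|B|\le n$ and $\mathbb E_{\pi_G}[z_B]>0$ for $G\supseteq B$. By (2), this does not depend on $G$. The empty set is active, and $X^B\ne\emptyset$ for every active $B$. Choose an active $B$ for which $x(B)$ is largest under $\prec$. Choose $G\supseteq B$ and a point $(\hat x,\hat z)$ in the support of $\pi_G$ with $\hat z_B=1$. Since $\hat x\in X^B$,

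$$c^\top x(B)\le c^\top\hat x\le y.$$

We claim that $x(B)\in X^i$ whenever $\hat z_i=1$. This is clear for $i\in B$, so let $i\notin B$. Then $\mathbb E_{\pi_G}[z_Bz_i]>0$. Since $|B|+1\le r$, there is a group $G'\supseteq B\cup\{i\}$, and (2) gives $\mathbb E_{\pi_{G'}}[z_Bz_i]>0$. Hence $X^{B\cup\{i\}}\neq\emptyset$, and every subset of $B\cup\{i\}$ of size at most $n$ is active.

By Lemma 1, $x(B\cup\{i\})=x(B')$ for an active $B'$, so $x(B\cup\{i\})\preceq x(B)$. The reverse inequality holds because $X^{B\cup\{i\}}\subseteq X^B$. Thus $x(B)=x(B\cup\{i\})\in X^i$, as claimed.

Since $\hat z\in Z$, the point $(x(B),\hat z)$ is feasible for (1) and has cost at most $y$. ∎

*Remark 1* The proof uses no property of $Z$. It also applies verbatim to an objective $c^\top x+d^\top z$, provided each subproblem contains the constraint $c^\top x+d^\top z\le y$. It therefore covers several simultaneous chance constraints. It also covers two-stage programs with continuous first stage and bounded pure integer linear recourse, where $i$ indexes a scenario together with a recourse decision.

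*Remark 2* Suppose that $S$ and the $X^i$ are intersections of compact convex sets with $\mathbb R^{n-q}\times\mathbb Z^q$. Helly's theorem holds for such sets with $2^q(n-q+1)$ in place of $n+1$ [4]. The same proof gives $v_2^{(r)}=v^*$ for $2^q(n-q+1)\le r\le N$.

### 3.2 Groups of $n$ scenarios do not

**Proposition 1** *If $k\ge n+2$ and $N\ge k+n+1$, there is a polyhedral CCSP with equiprobable scenarios for which $v^*=1$ and $v_2^{(n)}\le1/2$.*

*Proof* Minimize $x_n$ over $S=[-R,R]^n$. For $\delta\in(0,1]$ take the $k+n-1$ hyperplane scenarios

$$H_i=\Big\{x:\sum_{j=1}^n i^{\,j-1}x_j=\delta i^{\,n}\Big\},\qquad i=1,\dots,k+n-1.$$

Add two scenarios $\{x_n\ge1\}$, and let all remaining scenarios equal $S$.

Any $n$ of the hyperplanes meet, and no $n+1$ do, because a polynomial of degree $n$ has at most $n$ roots. A point with $x_n<1$ therefore violates at least $k+1$ scenarios. For $R$ large, independently of $\delta$, some point of $S$ with $x_n=1$ lies on $n-1$ hyperplanes and violates at most $k$. Hence $v^*=1$.

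Let the random vector $z$ select all scenarios equal to $S$ and a uniformly random set of $n+1$ hyperplanes. Then $z\in Z$. For each set $B$ of at most $n$ hyperplanes, let $q_B=\mathbb E[z_B]$, and choose a point $x_B=O(\delta)$ on all of them.

Consider a group $G$ of size $n$ whose hyperplane scenarios form the set $G_0$. When $z$ selects exactly $A$ from $G_0$, set

$$x=\frac{\sum_{A\subseteq B\subseteq G_0}(-1)^{|B\setminus A|}q_Bx_B}{\sum_{A\subseteq B\subseteq G_0}(-1)^{|B\setminus A|}q_B}.$$

The denominator is the probability of this event, which is positive because $k\ge n+2$. The point $x$ is an affine combination of points of $\bigcap_{i\in A}H_i$, so it lies in that intersection. It lies in $S_{1/2}$ for small $\delta$. Möbius inversion gives $\mathbb E[z_Bx]=q_Bx_B$ for $B\subseteq G_0$, independently of $G$. The other coordinates of $z$ are constant, so the laws of $(x,z)$ form an $n$-consistent family on $S_{1/2}$. ∎

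### 3.3 Comparison with the basic dual

**Proposition 2** *There is a CCSP with $n=1$ and equiprobable scenarios such that $v^*=1$, while $v_1^{(r)}\le r/(k+1)$ and $v_1^{[s]}\le s/(k+1)$ for all $1\le r,s\le k$.*

*Proof* Minimize $x$ over $S=[0,1]$. Let $X^i=\{1\}$ for $i\in I_0=\{1,\dots,k+1\}$, and $X^i=S$ otherwise. Then $v^*=1$. For nonempty $I\subseteq I_0$, let $z^I$ equal $1/|I|$ on $I$, zero on $I_0\setminus I$, and one elsewhere.

To define $\pi_G$, draw $i\in I_0$ uniformly and set $z=z^{\{i\}}$. Put $x=1$ if $i\in G$, and otherwise put $x=(r-g)/(k+1-g)$, where $g=|G\cap I_0|$. Then $\mathbb E[x]=r/(k+1)$ for every $G$. Also $z_Bx=z_B$ whenever $B\subseteq G$ meets $I_0$. Thus (2) holds.

For $i\in I$ and $m=|I|\ge2$ we have

$$\Big(\frac sm,z^I\Big)=\frac1m\big(1,z^{\{i\}}\big)+\frac{m-1}m\Big(\frac{s-1}{m-1},z^{I\setminus\{i\}}\Big).$$

The first point on the right is feasible, and the second has $z_i=0$. Induction on $s$ gives $(s/|I|,z^I)\in P^s(S)$ for $1\le s\le|I|$. Take $I=I_0$. ∎

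## 4 Upper bounds for iterating and branching

Let $C$ be the set of points $x(B)$ with $|B|\le n$ and $c^\top x(B)<v^*$. Then $|C|\le(N+1)^n$. Put $C(A)=C\cap X^A$. By Lemma 1, $C(A)$ is empty exactly when $X^A$ has no point of cost below $v^*$.

**Lemma 2** *If $C(A)\ne\emptyset$ and $p(J)\ge1-\epsilon$, then some $i\in J\setminus A$ satisfies $|C(A\cup\{i\})|\le\frac n{n+1}|C(A)|$.*

*Proof* The sets $X^i\cap\{x:c^\top x<v^*\}$, $i\in J$, have no common point. By Helly's theorem, at most $n+1$ of them already have none. Every point of $C(A)$ is missed by one of these, so one of them misses at least $|C(A)|/(n+1)$ points. Its index is not in $A$. ∎

**Theorem 2** *Let $\tau=\lceil n(n+1)\ln(N+1)\rceil$. Then*

(a) $v_2^{[\tau+1]}=v^*$;

(b) *some branching tree with at most $(N+1)^\tau$ leaves closes the gap with $P^1$.*

*Proof* Since $(n/(n+1))^\tau(N+1)^n<1$, the set $C(A)$ is empty after at most $\tau$ successive applications of Lemma 2.

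(a) Suppose $y<v^*$ and $P^{\tau+1}(S_y)\neq\emptyset$. For $j=0,\dots,\tau$ we construct a set $A$ by $j$ applications of Lemma 2, together with a point $(x,z)\in P^{\tau+1-j}(S_y)$ with $z_A=1$. Any such point has $x\in X^A\cap S_y$, so $C(A)\ne\emptyset$. For $j=\tau$ this is a contradiction.

Start with $A=\emptyset$. Given the point for $j<\tau$, apply Lemma 2 to $J=\{i:z_i>0\}$, which has $p(J)\ge1-\epsilon$. For the resulting $i$, (3) writes $(x,z)$ as a convex combination of points of $P^{\tau-j}(S_y)$ with binary $z_i$. All of them have $z_A=1$, and at least one has $z_i=1$.

(b) Make $(A,D)$ a leaf if $p(D)>\epsilon$ or $C(A)=\emptyset$. Otherwise branch on the index that Lemma 2 gives for $J=\mathcal N\setminus D$. This tree closes the gap. Each path has at most $N$ steps, of which at most $\tau$ go up, and the positions of the up steps determine the leaf. So there are at most $\sum_{j\le\tau}\binom Nj\le(N+1)^\tau$ leaves. ∎

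The proof uses only the knapsack inequality, the cost bound, and the implication $z_i=1\Rightarrow x\in X^i$. Part (b) therefore also holds for the basic dual and for any big-$M$ relaxation. Part (a) holds when (3) starts from any big-$M$ relaxation with the constraint $c^\top x\le y$ added. Note that (b) asserts the existence of a tree, and does not give an efficient branching rule.

When $n$ is large, the same conditioning argument gives an approximate statement, in the spirit of the dimension-free Helly theorem of [1].

**Proposition 3** *Suppose $S$ lies in a Euclidean ball of radius $R$, and let $s\ge1$. Then some $x\in S$ with $c^\top x\le v_2^{[s+1]}$ is within distance $R/\sqrt s$ of scenario sets of total probability at least $1-\epsilon$.*

*Proof* Let $y=v_2^{[s+1]}$, let $o$ be the center of the ball, and let $q(A)$ be the projection of $o$ onto $X^A\cap S_y$. Follow the proof of Theorem 2(a), but choose $i\in J$ with $\operatorname{dist}(q(A),X^i)>R/\sqrt s$. If there is no such $i$, then $q(A)$ is the desired point. Otherwise

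$$\|q(A\cup\{i\})-o\|_2^2\ge\|q(A)-o\|_2^2+\|q(A\cup\{i\})-q(A)\|_2^2>\|q(A)-o\|_2^2+R^2/s.$$

This cannot happen $s$ times. ∎

## 5 A lower bound for branching in the plane

**Theorem 3** *Fix $\epsilon\in(0,1)$. For every sufficiently large $N$ there is a CCSP with two variables and $N$ equiprobable scenarios for which every branching tree that closes the gap with $P^1$ has at least $N^{(\ln N)/5}$ leaves. The set $S$ is a box, and each scenario is one linear inequality with rational coefficients of $O(\log N)$ bits.*

### 5.1 Padding and counting

Both of our constructions use the following *padding*. Let $N'=\min\{k,N-k\}$, so that $N'=\Theta(N)$. Suppose we have $N_0\le N'$ *core* scenarios and an integer $M\le N_0$ such that no point of $S$ lies in $M$ of them. Let $\bar v=\max_Sc^\top x$. Add $N-k-M$ *trivial* scenarios equal to $S$, and $k+M-N_0$ *top* scenarios $\{x\in S:c^\top x\ge\bar v\}$.

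A point of cost $\bar v$ satisfies at least $N-N_0\ge N-k$ scenarios. Any other point satisfies at most $N-k-1$. Hence $v^*=\bar v$.

We extend vectors on the core by ones on the trivial scenarios and zeros on the top scenarios. Here $\operatorname{conv}Z=\{z\in[0,1]^N:\sum_iz_i\ge N-k\}$. So a vector with core sum $M+\sigma$ stays in $\operatorname{conv}Z$ when at most $\sigma$ coordinates are set to zero.

**Lemma 3** *Suppose some nodes of a branching tree carry labels $(j,d)\in\mathbb Z_+^2$. Suppose that every node with a label $(j,d)$, where $j,d\ge1$, either has a child labeled $(j,d)$, or has one child labeled $(j-1,d)$ and the other labeled $(j,d-1)$. Then the subtree of a node labeled $(j,d)$ has at least $\binom{j+d}j$ leaves.*

*Proof* The claim is trivial if $j=0$ or $d=0$. Otherwise use induction on the size of the subtree and Pascal's rule. ∎

### 5.2 Proof of Theorem 3

Write points as $(u,h)$. Minimize $h$ over $S=[-3,3]\times[-3,4]$, and let $U=[-2,2]^2$. Take the points $(u_a,h_a)=(-1,0),(0,1),(1,0)$ for $a=1,2,3$, and the functions

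$$\ell_1(u)=(1+u)/2,\qquad \ell_2(u)=1+2u,\qquad \ell_3(u)=(1-u)/2 .$$

The graph of $\ell_a$ passes through point $a$. The other two points lie on opposite sides of it, at vertical distance at least $1/2$. With $\delta=1/100$ define

$$\Psi_a(u,h)=\big(u_a+\delta u,\ \ell_a(u_a+\delta u)+\delta^2h\big).$$

Points of $\Psi_a(U)$ are within $0.02$ of point $a$ horizontally and within $0.05$ vertically. In particular $\Psi_a(U)\subseteq U$.

Call a line $h=\sigma u+\kappa$ *flat* if $|\sigma|,|\kappa|\le3$. Its image under $\Psi_a$ is

$$h=\ell_a(u)+\delta\sigma(u-u_a)+\delta^2\kappa.$$

This line is again flat, and it is within $0.1$ of $\ell_a$ for $|u|\le2$. For $b\ne a$, the set $\Psi_b(U)$ is therefore at vertical distance at least $0.5-0.05-0.04-0.1>1/4$ from the image, on a side that depends only on $(a,b)$. The two values of $b$ give opposite sides.

For a word $\beta=a_1\cdots a_j$ let $\Psi_\beta=\Psi_{a_1}\circ\dots\circ\Psi_{a_j}$, and call $\Psi_\beta(U)$ its *cell*. Fix a depth $t$. For $|\beta|=t$ let $f_\beta$ be the second coordinate of $\Psi_\beta^{-1}$. Each $\Psi_a$ multiplies signed vertical distances by $\delta^2$, so we obtain:

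$(*)$ If $\beta$ begins with $\gamma a$ and $b\ne a$, then $|f_\beta|>1$ on the cell of $\gamma b$. The sign is constant there, and is opposite for the two values of $b$.

Let $m$ be even. The core consists of $m$ copies of $\{f_\beta\ge1/2\}$ and $m$ copies of $\{f_\beta\le-1/2\}$ for each $\beta$ of length $t$. Thus $N_0=2m3^t$, and no point lies in $M=m3^t+1$ core sets. After padding, $v^*=4$.

Given a tree that closes the gap, label a node $(j,d)$ if there is a word $\gamma$ of length $t-j$ such that

- every accepted scenario set contains the cell of $\gamma$, and
- at most $m/2-1-d$ dropped scenario sets meet that cell.

The root has the label $(t,m/2-1)$.

*A labeled node is not a leaf.* Extend $\gamma$ to a word $\beta$ of length $t$, and put $x=\Psi_\beta(0,0)$. Let $z_i=3/4$ for the $2m$ scenarios of $\beta$. For every other scenario let $z_i$ indicate whether $x\in X^i$. By $(*)$, the core sum is

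$$m(3^t-1)+3m/2=M+m/2-1.$$

Every scenario with $z_i>0$ meets the cell of $\gamma$, so $z$ remains in $\operatorname{conv}Z$ after the dropped coordinates are set to zero. Moreover,

$$x=\tfrac34\Psi_\beta(0,\pm0.6)+\tfrac14\Psi_\beta(0,\mp1.8),$$

and these points lie in the cell of $\gamma$, which is contained in $X^A\cap S_3$. Hence $(x,z)\in P^1(X^A\cap S_3)$, and this point agrees with the node.

*The labels propagate.* Let $j,d\ge1$, and suppose the node branches on $i$. If $X^i$ contains the cell of $\gamma$, the up child has the label $(j,d)$. If $X^i$ misses the cell, the down child does. Otherwise, by $(*)$, scenario $i$ belongs to a word beginning with $\gamma a$ for some $a$. The down child then has the label $(j,d-1)$. By $(*)$ again, $X^i$ contains the cell of some $\gamma b$, so the up child has the label $(j-1,d)$.

Take $t=\lfloor\frac12\log_3N\rfloor$ and $m=2\lfloor N'/(4\sqrt N)\rfloor$, so that $N_0\le N'$. By Lemma 3, the number of leaves is at least

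$$\binom{t+m/2-1}{t}\ge\Big(\frac m{2t}\Big)^t=N^{(1/4-o(1))\log_3N}\ge N^{(\ln N)/5}.$$

The coefficients of $f_\beta$ have $O(t)$ bits. ∎

*Remark 3* All inequalities used for the core scenarios have slack. The theorem therefore survives small independent perturbations of their coefficients, so the copies can be made distinct.

## 6 A lower bound for iterating, and for branching with cuts

The planar instance is solved by a second round of (3), which yields $z_i+z_j\le1$ for disjoint scenario sets. We now construct an instance that resists logarithmically many rounds.

**Theorem 4** *Fix $\epsilon\in(0,1)$. For every sufficiently large $N$ there is a polyhedral CCSP with $15$ variables, $N$ equiprobable scenarios, a bounded number of inequalities per scenario, and $v^*=1$, such that*

(a) *$\widehat P^s(S_0)\neq\emptyset$, and $v_2^{[s]}=0$, for all $1\le s\le(\ln N)/6$;*

(b) *for all $1\le s\le(\ln N)/11$, every branching tree that closes the gap with $\widehat P^s$ has at least $N^{(\ln N)/21}$ leaves.*

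To survive a round of (3), one fractional point must have a suitable decomposition for every variable. Our instance contains $14$ smaller copies of itself, divided into two halves. We arrange that its fractional point is a weighted average of the points of either half. A variable that belongs to a copy in one half is binary at all points of the other half. The weights that make the two averages agree involve the golden ratio.

### 6.1 Weights and index sets

Let $\theta=(\sqrt5-1)/2$, so that $\theta^2=1-\theta$. Let $\Omega$ be the disjoint union of two halves $\Omega_1$ and $\Omega_2$. Each half has four *heavy* elements of weight $w_a=1$ and three *light* elements of weight $w_a=\theta$. Its total weight is $W=4+3\theta$, and $\theta W=3+\theta$.

Call $E\subseteq\Omega$ *balanced* if it has exactly three heavy elements and one light element in each half. Then

$$w(E\cap\Omega_\nu)=\theta W,\qquad\nu=1,2.\tag{4}$$

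For each $a\in\Omega$ we choose a set $R_a$ and balanced sets $E_{a1},E_{a2}$, none containing $a$. In the half not containing $a$, all three consist of the same three heavy elements and one light element. In the half containing $a$, we choose as follows.

- If $a$ is heavy, $R_a$ has the other three heavy elements. The sets $E_{a1},E_{a2}$ add one light element each, a different one in each case.
- If $a$ is light, let $b_1,\dots,b_4$ be the heavy elements and $e_1,e_2$ the other light ones. Use $\{b_3,b_4,e_1,e_2\}$ for $R_a$, and $\{b_j,b_3,b_4,e_j\}$ for $E_{aj}$.

In both cases $E_{a1}\cap E_{a2}\subseteq R_a\subseteq E_{a1}\cup E_{a2}$. Since $2+2\theta+\theta^2=3+\theta$, we also have

$$w(R_a\cap\Omega_\nu)+\theta w_a\,\mathbb I(a\in\Omega_\nu)=\theta W,\qquad\nu=1,2.\tag{5}$$

Let $E'_{aj}$ be obtained from $E_{aj}$ by exchanging for $a$ an element of the same half and weight. It is balanced, and $a\in E'_{aj}\subseteq E_{aj}\cup\{a\}$.

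### 6.2 One level of the construction

In this section $\|\cdot\|$ is the maximum norm. Choose points $u_a\in\mathbb R^{12}$, $a\in\Omega$, with $\|u_a\|\le1$, whose linear dependencies are spanned by

$$\sum_{a\in\Omega_\nu}w_au_a=0,\qquad\nu=1,2.\tag{6}$$

Up to scaling, their only affine dependency is the difference of these two relations.

Let $E$ be balanced or the complement of a balanced set. Then $E$ omits an element of each half. Any two convex representations of a point differ by a multiple of the affine dependency. So if the first and the second are supported on sets of this kind, they coincide: otherwise one of them would be positive on a whole half.

It follows that if several polytopes $\operatorname{conv}\{u_b:b\in E\}$ have a common point, their index sets have a common element. Let $d_E(u)$ be the distance from $u$ to this polytope. By compactness and finiteness there is $\rho>0$ such that, for every family of such sets,

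$$d_E(u)\le\rho\ \text{ for all } E \text{ in the family}\quad\Longrightarrow\quad\text{the family has a common element}.\tag{7}$$

Let

$$L=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad L^{-1}=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

**Lemma 4** *For each $a$ there is an affine map $f_a:\mathbb R^{12}\to\mathbb R^2$ with $f_a(u_a)=0$ such that, for all $b\ne a$,*

(i) *component $j$ of $f_a(u_b)$ is positive if $b\in E_{aj}$, and negative otherwise;*

(ii) *both components of $Lf_a(u_b)$ are positive if $b\in R_a$, and both are negative otherwise.*

*Proof* Assign the value $(1,1)$ to elements of both $E_{a1}$ and $E_{a2}$, and $(-1,-1)$ to elements $b\neq a$ of neither. For $b\in E_{a1}\setminus E_{a2}$, assign $(3,-1)$ if $b\in R_a$ and $(1,-3)$ otherwise. Exchange the components for $b\in E_{a2}\setminus E_{a1}$. These values satisfy (i) and (ii).

The values extend to an affine map if their weighted sums over the two halves agree. In the half not containing $a$, each value may be replaced by any vector in the same open quadrant, and both the positive and the negative quadrant occur. The sum over that half can thus be given any value. ∎

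Write points of $\mathbb R^{14}$ as $(u,h)$ with $h\in\mathbb R^2$. Put $g_a(u,h)=h+f_a(u)$, with components $g_{a1},g_{a2}$. For balanced $E$ define the polyhedra

$$Y^+(E)=\{h_1\ge\tfrac2\rho\, d_E(u)-1\},\qquad Y^-(E)=\{h_1\le1-\tfrac2\rho\, d_{\Omega\setminus E}(u)\}.$$

They are disjoint by (7).

A *pair* consists of a plus set and a minus set that are disjoint. Fix a small $\delta>0$. The $56$ *inner pairs* are, for $a\in\Omega$ and $j=1,2$,

$$\big(Y^+(E_{aj}),\ Y^-(E_{aj})\cap\{g_{aj}\le\delta^2\}\big),\qquad\big(Y^+(E'_{aj})\cap\{g_{aj}\ge-\delta^2\},\ Y^-(E'_{aj})\big).$$

The *$b$-side* of an inner pair built from $E$ is its plus set if $b\in E$, and its minus set otherwise. The *terminal pair* is $(\{h_1\ge2\},\{h_1\le-2\})$.

Define affine bijections $\Psi_a$ by

$$\Psi_a^{-1}(u,h)=\big((u-u_a)/\delta,\ Lg_a(u,h)/\delta^2\big).$$

Then $\Psi_a(0)=(u_a,0)$. Choose $\Gamma\ge\max\{2,2/\rho\}$ with $\|f_a(u)\|\le\frac\Gamma2(1+\|u\|)$ for all $a$ and $u$. Finally, set

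$$U=\{\|u\|\le2,\ \|h\|\le\tfrac13\},\qquad U^*=\{\|u\|\le20,\ \|h\|\le20\},$$

$$V^\pm=\{\pm h_j\ge\Gamma(1+\|u\|),\ j=1,2\}.$$

**Lemma 5** *For all sufficiently small $\delta$ the following hold.*

(a) *For every inner or terminal pair, $V^+$ lies in the plus set and $V^-$ in the minus set. Also $V^\pm\subseteq\Psi_a(V^\pm)$ for all $a$.*

(b) *$\Psi_b(U^*)\subseteq U$. For $a\ne b$, the set $\Psi_b(U^*)$ lies in $\Psi_a(V^+)$ if $b\in R_a$, and in $\Psi_a(V^-)$ otherwise.*

(c) *$\Psi_b(U^*)$ satisfies all constraints of the $b$-side of each inner pair, except possibly one of the form $\pm g_{bj}\le\delta^2$. At $\Psi_b(u',h')$ this constraint reads $\pm(L^{-1}h')_j\le1$. In particular, $\Psi_b(U)$ lies in every $b$-side.*

(d) *If $\|h\|\le1$ and $(u,h)$ lies in one set of each inner pair, then $(u,h)=\Psi_a(u',h')$ for some $a$ and some $(u',h')$ with $\|h'\|\le1$.*

*Proof* (a) On $V^+$ we have $h_1\ge2$, $h_1\ge\frac2\rho d_E(u)$, and $g_{aj}\ge\frac\Gamma2(1+\|u\|)$. This gives the first claim. Let $(u',h')=\Psi_a^{-1}(u,h)$ with $(u,h)\in V^+$. For $\delta\le1/4$,

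$$h'_j\ge\frac{\Gamma(1+\|u\|)}{2\delta^2}\ge\frac{2\Gamma(1+\|u\|)}\delta\ge\Gamma(1+\|u'\|).$$

The case of $V^-$ is symmetric.

(b) As $\delta\to0$, the set $\Psi_b(U^*)$ shrinks to the interior point $(u_b,0)$ of $U$. Under $\Psi_a^{-1}$, its points have $\|u'\|=O(1/\delta)$. By Lemma 4(ii), both components of $h'$ have the required sign and magnitude $\Omega(1/\delta^2)$.

(c) At $(u_b,0)$, the constraint defining the relevant set $Y^\pm$ holds with slack $1$. If the $b$-side has a constraint on $g_{aj}$ with $a\ne b$, it holds there with slack bounded away from zero, by Lemma 4(i) and $E'_{aj}\subseteq E_{aj}\cup\{a\}$. These constraints therefore hold on $\Psi_b(U^*)$ for small $\delta$. Finally, $g_b(\Psi_b(u',h'))=\delta^2L^{-1}h'$ and $\|L^{-1}h'\|\le3\|h'\|$.

(d) Since $|h_1|\le1$, membership in $Y^+(E)$ gives $d_E(u)\le\rho$, and membership in $Y^-(E)$ gives $d_{\Omega\setminus E}(u)\le\rho$. By (7), there is an $a$ such that the point lies in the $a$-side of every inner pair. As $a\notin E_{aj}$ and $a\in E'_{aj}$, this gives $\|g_a(u,h)\|\le\delta^2$. Hence $\|h'\|\le1$. ∎

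### 6.3 The instance and its fractional points

Fix such a $\delta$ and a depth $t\ge1$. For a word $\alpha$ over $\Omega$, define $\Psi_\alpha$ by composition as in Sect. 5. The *pairs at address $\alpha$* are the images under $\Psi_\alpha$ of the inner pairs if $|\alpha|<t$, and of the terminal pair if $|\alpha|=t$. The total number of pairs is

$$\Pi=56\cdot\frac{14^t-1}{13}+14^t\le6\cdot14^t.$$

Every point of $U$ misses both sets of some pair. Otherwise $t$ applications of Lemma 5(d) would give a point with $\|h\|\le1$ in a set of the terminal pair.

Let $S=U\times[0,1]$, and minimize the last coordinate. For each set $Y$ of each pair, take $m$ copies of the core scenario $(Y\cap U)\times[0,1]$. Then $N_0=2m\Pi$, and no point lies in $M=m(\Pi-1)+1$ core sets. After padding, $v^*=1$. We identify $S_0$ with $U$.

Let $\alpha,\beta$ be words of length at most $t$, and suppose $\alpha$ does not begin with $\beta$. Then the cell $\Psi_\beta(U)$ lies in one set of each pair at $\alpha$. There are two cases.

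1. If $\beta$ begins with $\alpha b$, the cell lies in the image of the $b$-side, by Lemma 5(b,c).
2. Otherwise $\alpha$ begins with $\gamma a$ and $\beta$ with $\gamma b$, where $a\neq b$. By Lemma 5(a,b),
$$\Psi_\beta(U^*)\subseteq\Psi_{\gamma b}(U^*)\subseteq\Psi_{\gamma a}(V^\pm)\subseteq\Psi_\alpha(V^\pm),$$
with the plus sign exactly when $b\in R_a$. So the cell lies in the plus set if $b\in R_a$, and in the minus set otherwise.

The larger set $\Psi_\beta(U^*)$ lies in the same set of the pair, except possibly when $\beta=\alpha b$. In that case it can violate only the one constraint named in Lemma 5(c).

Define $\xi_\beta=(\Psi_\beta(0),z^\beta)$ as follows. For a pair whose address begins with $\beta$ (or equals it), give all copies of the plus set the value $\theta$, and all copies of the minus set the value $1-\theta$. For any other pair, give the value one to the copies of the set containing $\Psi_\beta(U)$, and zero to the copies of the other set. The core sum is $m\Pi=M+m-1$. For $F\subseteq\mathcal N$, let $\xi_\beta^F$ be $\xi_\beta$ with $z_i$ set to zero for $i\in F$.

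**Lemma 6** *For $|\beta|<t$, $\nu\in\{1,2\}$ and every $F$,*

$$\xi_\beta^F=\sum_{b\in\Omega_\nu}\frac{w_b}W\,\xi_{\beta b}^F.\tag{8}$$

*For each scenario $i$, there is a $\nu$ such that $z_i$ is binary in all terms on the right.*

*Proof* It suffices to treat $F=\emptyset$. The $x$-coordinates agree by (6). For $z$, consider the plus set of a pair at address $\alpha$. The minus set has the complementary value throughout.

- If $\alpha$ does not begin with $\beta$, the value is binary and is the same in all terms.
- If $\alpha=\beta$ and the pair is built from $E$, the value in $\xi_{\beta b}$ is $\mathbb I(b\in E)$. The average is $\theta$ by (4).
- If $\alpha$ begins with $\beta a$, the value is $\theta$ for $b=a$, and $\mathbb I(b\in R_a)$ otherwise. The average is $\theta$ by (5).

The padding coordinates are binary and constant. Fractional values occur only in the third case with $b=a$, and there we choose the half that does not contain $a$. ∎

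Let $K_\beta=\Psi_\beta(U)$ if $|\beta|<t$, and $K_\beta=\Psi_\beta(U^*)$ if $|\beta|=t$. By Lemma 5(b), $K_{\beta b}\subseteq K_\beta\subseteq U$.

**Lemma 7** *If $|F|\le m-1$, then $\xi_\beta^F\in\widehat P^{\,t+1-|\beta|}(K_\beta)$.*

*Proof* By Lemma 6, recursion (3) and monotonicity in $K$, it suffices to treat $|\beta|=t$. We work in the coordinates given by $\Psi_\beta^{-1}$. In these coordinates $K_\beta=U^*$, and the $x$-part of $\xi_\beta^F$ is the origin.

The $z$-part equals $\theta z^++(1-\theta)z^-$. Here $z^\pm$ are binary, select the respective side of the terminal pair at $\beta$, agree elsewhere, and vanish on $F$. Both lie in $Z$ because $|F|\le m-1$. Let

$$x^+=\big(0,(6(1-\theta),0)\big),\qquad x^-=\big(0,(-6\theta,0)\big).$$

These points lie in $U^*$ and in the respective terminal sets, and $\theta x^++(1-\theta)x^-=0$. So $\xi_\beta^F$ is a convex combination of the two points $(0,z^\pm)$, and also of the two points $(x^\pm,z^\pm)$.

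If $i$ is a scenario at address $\beta$, the points $(x^\pm,z^\pm)$ lie in $T_{\{i\}}(K_\beta)$. For any other $i$, the points $(0,z^\pm)$ do. Hence $\xi_\beta^F\in P^1(K_\beta)$.

Now let $\varphi$ be linear in these coordinates, with coefficients $\varphi_1,\varphi_2$ on $h$. If its minimum over each terminal set within $U^*$ is at most zero, then $(0,z^\pm)\in M_\varphi(K_\beta)$.

Otherwise, evaluating $\varphi$ at $(0,(2,\pm20))$ or at $(0,(-2,\pm20))$ gives $|\varphi_1|>10|\varphi_2|$. Scale $\varphi$ by a positive factor so that $|\varphi_1|=1$. Then $\varphi(x^\pm)\ge-6\theta>-4$. Each selected scenario set outside address $\beta$ contains all points of $U^*$ with $(L^{-1}h)_j=0$, for at least one $j$. So it contains $\pm(0,(5,10))$ or $\pm(0,(5,2.5))$, and the minimum of $\varphi$ over it within $U^*$ is at most $-4$. Since $x^\pm$ lie in the terminal sets selected by $z^\pm$, we conclude that $(x^\pm,z^\pm)\in M_\varphi(K_\beta)$.

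In both cases $\xi_\beta^F\in\operatorname{conv}M_\varphi(K_\beta)$. ∎

### 6.4 Proof of Theorem 4

Take $t=\lfloor\frac12\log_{14}N\rfloor$ and $m=\lfloor N'/(12\sqrt N)\rfloor$, so that $N_0\le N'$.

(a) Lemma 7 for the empty word gives $\widehat P^{\,t+1}(S_0)\ne\emptyset$, and $t+1>(\ln N)/6$.

(b) Consider a tree that closes the gap with $\widehat P^s$. Label a node $(j,d)$ if some $\xi_\beta^F$ with $|\beta|=t-s-j$ and $|F|\le m-1-d$ agrees with it. The root has the label $(t-s,m-1)$.

At a labeled node $|\beta|<t$, so every scenario with value one in $\xi_\beta^F$ contains $K_\beta$. Hence $K_\beta\subseteq X^A\cap S_0$. By Lemma 7, $\xi_\beta^F\in\widehat P^s(X^A\cap S_0)$, so the node is not a leaf.

Let $j,d\ge1$, and suppose the node branches on $i$. If $z_i$ is binary in $\xi_\beta^F$, one child has the label $(j,d)$. Otherwise $\xi_\beta^{F\cup\{i\}}$ gives the down child the label $(j,d-1)$. For the up child, choose the decomposition (8) in which $z_i$ is binary. All its terms agree with the node, and one has $z_i=1$. That term gives the up child the label $(j-1,d)$.

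For large $N$ we have $t-s\ge0.098\ln N$. By Lemma 3, the number of leaves is at least

$$\binom{t-s+m-1}{t-s}\ge\Big(\frac mt\Big)^{t-s}\ge N^{(1/2-o(1))\,0.098\ln N}\ge N^{(\ln N)/21}.\qquad∎$$

*Remark 4* Enlarging the core sets preserves all the membership statements above. By compactness, a small enlargement also preserves the fact that no point lies in $M$ of them. The data can therefore be made rational. Theorems 3 and 4 extend to higher dimensions by adding bounded variables that appear nowhere else.

## 7 Conclusion

For convex CCSPs, the quantile-based nonanticipative dual becomes exact with groups of $n+1$ scenarios or after $O(n^2\log N)$ iterations. The basic dual has neither property. The group size is optimal, and for fixed $n\ge15$ so is the logarithmic number of rounds. Branching on scenario variables has quasi-polynomial worst-case size in every fixed dimension $n\ge2$, whether nodes are bounded by a big-$M$ relaxation or by the quantile-based dual. This is a worst-case counterpart of the observation in [2] that a stronger root bound need not make branching much faster.

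The tree lower bounds do not cover dominance rules such as those of [14], branching on $x$ or on general disjunctions, or cuts whose rank accumulates along a path beyond the stated limit. We have not determined whether the factor $n^2$ in Theorem 2 is necessary, nor the smallest dimension in which the number of rounds is unbounded. It would also be useful to learn whether the groups of Theorem 1 can be generated on demand in a practical algorithm.
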